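# Learning Finite Classes of Eligible Sets in Repeated Delegated Choice: Linear Width versus VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated delegated choice, introduced by Hajiaghayi, Mahdavi, Rezaei and Shin (AAAI'24), a principal announces an eligible set in each round and sees only the solution that an agent submits. We ask which classes of eligible sets she can compete with when rounds are i.i.d. but the solutions within a round are arbitrarily correlated. We treat every class $\mathcal H$ of rules over a finite set of attributes in which some attribute passes all rules.

Against a myopic agent who submits only eligible solutions, the answer is governed by the *linear width* of $\mathcal H$, the dimension needed to approximate all its rules in $L^1$. Fix any number $K\ge2$ of solutions, and let attributes and rules have $\mathrm{poly}(d)$ bits. Then regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is achievable if and only if the width at accuracy $\varepsilon$ is $\mathrm{poly}(d,1/\varepsilon)$.

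Against a strategic agent who knows the distribution and exactly maximizes his utility under a known discount factor $\gamma\in(0,1)$, we obtain regret $O(\log|\mathcal H|/(1-\gamma))$, independent of $T$ and $K$. This requires that he always has a solution, that his utility is not identically zero, and that rejected submissions are visible. For fixed $\gamma$ and long horizons, the VC dimension is a matching lower bound up to the bit length of an attribute.

For natural classes, the optimal regret is therefore exponentially smaller against the strategic agent than against the myopic one.

## 1 Introduction

Delegation lets a principal (she) benefit from options that only an agent (he) can see. Since their interests differ, she restricts what she will accept. A loose restriction lets him push a mediocre solution, and a tight one may leave her with nothing. Without knowing the distribution of his options, she must find a good restriction by experiment.

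Consider the online labor market with which Hajiaghayi et al. (2024) motivate this problem. A requester repeatedly asks a platform for a worker, and she may insist on certificates. With $d$ kinds of certificates, there are $2^d$ lists she could require. If she could see the platform's pool and preferences after each round, a standard experts algorithm would give regret $O(\sqrt{dT})$. But she sees at most one worker. When she admits a mediocre worker, she does not learn whether he displaced an excellent one. When she excludes him, she may get the excellent one, but she does not learn whom she excluded.

Hajiaghayi et al. obtain regret $O(\sqrt{T\log T})$ against the best *threshold* on the principal's utility, under a curvature assumption. With further assumptions, they recover this rate against a strategic agent by making him nearly myopic. Two questions remain. Which kinds of restrictions can be learned in a reasonable number of rounds? And is a myopic agent really the best case for the principal? We answer both, without assuming independence between solutions.

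| Class of rules | Myopic agent, fixed $K\ge2$ | Strategic agent, fixed $\gamma$ |
|---|---|---|
| General | linear width (Theorem 3.2) | VC dimension (Theorems 4.1, 4.3) |
| Required lists of $d$ certificates | no bound $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ | $\Theta(\min\{T,d\})$ |
| Majority rules on $d$ certificates | $\Omega(T/\sqrt d)$ for $T\le 2^d/(576d)$ | $O(d)$ |
| Unions of $d$ rectangles, $d$-bit coordinates | $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ | $O(d^2)$ |

*Table 1: Minimax regret under the assumptions of Section 2.*

**Our contributions.** For the myopic agent, we show that a class is polynomially learnable exactly when its rules lie close to a linear space of polynomial dimension. The lower bound needs only two solutions per round. It applies to every single-proposal mechanism, including those that announce sets outside the class. The upper bound holds for any fixed number of solutions. It evaluates exponentially many rules from polynomially many experiments, without ever observing two solutions together.

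For an informed and exactly optimizing strategic agent, the width is irrelevant. We let him name a rule, and compensate him with the rules he did *not* name, so that every rule receives the same discounted weight. A small bonus then makes him name a good one. The regret is $O(T_\gamma\log|\mathcal H|)$ at every horizon, where $T_\gamma=1/(1-\gamma)$. If only an upper bound on $\gamma$ is known, it is logarithmic in $T$. In the threshold setting of Hajiaghayi et al., this improves $\sqrt{T\log T}$ to $\log T$, without their Lipschitz and minimum-utility assumptions.

Our results concern the number of rounds, and we make no claim of computational efficiency. All proofs are in the appendix.

### 1.1 Related Works

**Delegation.** The static model is due to Armstrong and Vickers (2010). Kleinberg and Kleinberg (2018) connect it to prophet inequalities when the solutions are independent with known distributions. Guo and Shmaya (2023) minimize worst-case regret in a single interaction. See Hajiaghayi and Shin (2025) for a survey.

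**Repeated delegation.** The closest work is Hajiaghayi et al. (2024), whose single-proposal protocol we use. To our knowledge, its bounds are the best published ones for this model. The decision-estimation coefficient of Foster et al. (2021) gives general bounds for interactive learning, but it must still be evaluated for each problem. Our parameters depend only on the set system.

**Stackelberg games.** Amin et al. (2013) and Haghtalab et al. (2022) use discounting and slow reactions to limit manipulation. The latter also assume, as we do, that the agent knows the distribution of his future payoffs. Menus have been used to speed up learning an agent's type (Han et al., 2024; Zuo, 2026). Paying an impatient player early is a classical idea (Lehrer and Pauzner, 1999). Our variant for unknown $\gamma$ combines delay with the device of scoring a recommendation on a randomly drawn decision (Chen et al., 2011).

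**Statistical queries.** The duality between $L^1$ approximation and hard instances comes from agnostic statistical query learning (Feldman, 2012; Dachman-Soled et al., 2015; Diakonikolas et al., 2021). The use of parities in our examples also comes from learning theory (Blum et al., 1994; Kalai et al., 2008; Feldman, 2012). We show that delegation feedback imposes this barrier on all single-proposal mechanisms. Our upper bound uses multiplicative weights in the manner of Hardt and Rothblum (2010), and polar forms of polynomials (Ramshaw, 1989).

## 2 Problem Setup

Let $\mathcal Z$ be a finite set of *attributes*. A solution is a triple $a=(Z_a,X_a,Y_a)\in\mathcal Z\times[0,1]^2$, where $X_a$ is the principal's utility and $Y_a$ is the agent's. The attribute may record certificates, an identity, or the utilities themselves to finite precision.

An *instance* is a distribution over nonempty sets of at most $K$ solutions. In each round $t\in[T]$, the agent privately receives an independent draw $A_t$. We assume
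$$u:=\mathbb E\Big[\max_{a\in A_t}Y_a\Big]>0,$$
and nothing else about the distribution.

**Mechanism description.** The principal knows $T$ and $K$ but not the instance. She commits to a possibly randomized *single-proposal mechanism*, under which each round proceeds as follows.

1. She announces an eligible set $E_t\subseteq\mathcal Z\times[0,1]^2$, based on past announcements and submissions. The announcement may disclose her coin tosses.
2. The agent submits one solution from $A_t$, or submits nothing ($\perp$).
3. She observes the submission and accepts it if and only if it is eligible.

The realized utilities $(x_t,y_t)$ are those of the accepted solution, or $(0,0)$ if there is none.

**Agent's behavior.** A *myopic* agent submits the eligible solution with the largest $Y_a$. He breaks ties by larger $X_a$ and then by a fixed order on $\mathcal Z$. If nothing is eligible, he submits $\perp$.

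A *strategic* agent knows the instance and the mechanism. He follows a policy that maximizes $\mathbb E\sum_t\gamma^{t-1}y_t$, where $\gamma\in(0,1)$. Our guarantees hold for every such policy.

**Rules and Stackelberg regret.** A *rule* is a set $h\subseteq\mathcal Z$, identified with the eligible set $h\times[0,1]^2$. We also write $h$ for its indicator function, and put $\bar h=1-h$.

Fix a class $\mathcal H$ of at least two rules. We assume that some attribute $z^\star$, such as holding every certificate, belongs to all of them. This is needed only for lower bounds. Let $V(E)$ be the principal's expected utility from announcing $E$ to a myopic agent, and let $\mathrm{OPT}=\max_{h\in\mathcal H}V(h)$.

**Definition 2.1 (Stackelberg regret).** The regret is $T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tx_t$. Its minimax value over mechanisms and instances is $R^{\mathrm{my}}_K(T)$ for the myopic agent and $R^\gamma_K(T)$ for the strategic agent.

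## 3 Myopic Setting

The relevant parameter is a Kolmogorov width, taken in the worst case over distributions of attributes.

**Definition 3.1 (Linear width).** For $\varepsilon\in(0,1]$, the width $w(\varepsilon)$ is the least integer $m\ge1$ with the following property. For every distribution $\mu$ on $\mathcal Z$, there is a linear space $L\subseteq\mathbb R^{\mathcal Z}$ of dimension at most $m$ such that
$$\min_{f\in L}\ \mathbb E_\mu|f-\bar h|\le\varepsilon\qquad\text{for all }h\in\mathcal H.$$

Consider a sequence $(\mathcal Z_d,\mathcal H_d)$ with $\log(|\mathcal Z_d||\mathcal H_d|)\le\mathrm{poly}(d)$. Call it *polynomially learnable with $K$ solutions* if there are $C,c>0$ such that $R^{\mathrm{my}}_K(T)\le Cd^CT^{1-c}$ for all $d$ and $T$.

**Theorem 3.2.** *For such a sequence, the following are equivalent.*

1. *It is polynomially learnable with two solutions.*
2. *It is polynomially learnable with $K$ solutions for every fixed $K\ge2$.*
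3. *Its widths satisfy $w_d(\varepsilon)\le\mathrm{poly}(d,1/\varepsilon)$.*

The theorem follows from two bounds that hold for each individual class. We start with the lower bound.

**Theorem 3.3.** *If $K\ge2$ and $T\le\varepsilon^2(w(\varepsilon)-1)/16$, then $R^{\mathrm{my}}_K(T)\ge\varepsilon T/8$.*

In the hard instances, an ordinary solution may hide an excellent one, with a probability that depends on its attribute. Excluding a set of attributes reveals only a noisy average of this probability over the set. Each round is thus one linear measurement. If the width is large, some rule profits from a direction that the mechanism has barely measured.

The same construction applies to certificates. Let $\mathcal Z=\{0,1\}^d$ with $d\ge2$. The *required list* $S\subseteq[d]$ accepts $z$ if $z_i=1$ for all $i\in S$. The *majority rule* of a set $S$ of odd size accepts $z$ if $\sum_{i\in S}z_i>|S|/2$.

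**Corollary 3.4.** *Let $K\ge2$.*

1. *For majority rules, $R^{\mathrm{my}}_K(T)\ge T/(24\sqrt d)$ whenever $T\le2^d/(576d)$.*
2. *For required lists, every fixed $c>0$ and all large $d$, there is a horizon $T=2^{\Theta_c(d)}$ with $R^{\mathrm{my}}_K(T)\ge T^{1-c}/8$.*

Both classes have VC dimension at most $d$, and neither is polynomially learnable.

### 3.1 Classes of Small Width

**Theorem 3.5.** *Let $K\ge2$, $\varepsilon\in(0,1]$ and $\ell=\ln(|\mathcal Z||\mathcal H|)$. Define*
$$\delta_1=\frac{\varepsilon}{112K^3},\qquad \delta_{i+1}=\frac{\delta_i^2}{9\,w(\delta_i)^2}.$$
*Then $R^{\mathrm{my}}_K(T)\le\varepsilon T+O(\ell^2\delta_K^{-6})$, with an absolute implied constant.*

Suppose that the principal excludes each attribute $z$ independently with probability $q(z)$. Her feedback then estimates a polynomial of degree at most $K-1$ in $q$, whose value at $q=\bar h$ is $V(h)$. She can interpolate this polynomial on a low-dimensional space that approximates every $\bar h$.

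There are two obstacles. First, the right space depends on an unknown distribution, whose support may be exponentially large. We find a space by repeatedly testing and correcting a guess of that distribution. Second, $L^1$ approximations can take large values, and correlation between solutions can multiply their errors. We therefore use a separate approximation for each argument of the polynomial's polar form. Each is accurate enough to absorb the size of the previous ones, which explains the recursion for $\delta_i$.

For example, let $\mathcal Z=[2^d]^2\cup\{z^\star\}$, and let the rules be unions of $d$ axis-parallel rectangles together with $z^\star$. Given $\mu$, cut each axis into $O(d/\varepsilon)$ intervals, each a single point or of marginal mass at most $\varepsilon/(4d)$. Every rule is then within mass $\varepsilon$ of a union of grid cells and $z^\star$. Hence $w(\varepsilon)=O(d^2/\varepsilon^2)$, and this class of exponentially many rules is polynomially learnable.

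## 4 Strategic Setting

A strategic agent knows which rule is best, but would rather name a permissive one. Algorithm 1 removes this preference. It uses a fixed map from $\{0,1\}^b$ onto $\mathcal H$ and the parameters
$$N=|\mathcal H|,\qquad b=\lceil\log_2N\rceil,\qquad D=\lceil T_\gamma\ln N\rceil,\qquad \eta=\frac1T,$$
$$p=(1-\eta)\,\frac{\sum_{t=b+D+1}^{T}\gamma^{t-1}}{\sum_{t=b+1}^{b+D}\gamma^{t-1}}.$$

> **Algorithm 1: CompensatedNaming**
>
> 1. *Naming ($b$ rounds).* Announce $\emptyset$. Record 1 if the agent submits a solution and 0 otherwise. Decode these bits as a rule $\hat h$.
> 2. *Compensation ($D$ rounds).* In each round, announce each rule other than $\hat h$ with probability $p$, and announce $\emptyset$ with the remaining probability.
> 3. *Work (remaining rounds).* At the start of each round, publicly declare it a *bonus* round with probability $\eta$, and a *regular* round otherwise.
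>    - In a regular round, announce $\hat h$.
>    - In a bonus round $t$ that follows a regular round, announce $\mathcal Z$ with probability $x_{t-1}$.
>    - In all other cases, announce $\emptyset$.

**Theorem 4.1.** *For every $K$ and known $\gamma\in(0,1)$, Algorithm 1 has regret at most*
$$T_\gamma\ln|\mathcal H|+\log_2|\mathcal H|+4$$
*against every optimal policy of the strategic agent.*

Naming a rule postpones its use without changing its discounted weight. The agent therefore cares only about the bonus, which is proportional to the principal's utility. The principal does not discount, so for her the named rule occupies almost the whole horizon.

This cancellation uses the exact value of $\gamma$. A delay can replace it at a logarithmic cost.

**Theorem 4.2.** *For every $\bar\gamma<1$, there is a mechanism with regret $O\big(T_{\bar\gamma}\log(T_{\bar\gamma}|\mathcal H|T)\big)$ against every strategic agent with $\gamma\in(0,\bar\gamma]$.*

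Neither mechanism uses the agent's utilities. Both rely on exact optimization, since the stakes that determine his report can be exponentially small in $\log|\mathcal H|$.

The dependence on the class is nearly optimal.

**Theorem 4.3.** *For every $\gamma\in(0,1)$ there is $c_\gamma=2^{-O(T_\gamma)}$ such that, for every class and every $K\ge2$,*
$$R^\gamma_K(T)\ge c_\gamma\min\{T,\mathrm{VC}(\mathcal H)\}-1.$$

Sauer's lemma gives $|\mathcal H|\le(|\mathcal Z|+1)^{\mathrm{VC}(\mathcal H)}$. For fixed $\gamma$, the minimax regret is therefore $\min\{T,\mathrm{VC}(\mathcal H)\}$, up to a factor $O(\log|\mathcal Z|)$ and an additive constant. Required lists have $2^d$ rules and shatter the $d$ attributes with a single zero, so their regret is $\Theta_\gamma(\min\{T,d\})$.

Finally, we return to the threshold benchmark of Hajiaghayi et al. Let $f(\tau)=V(\{a:X_a\ge\tau\})$.

**Corollary 4.4.** *Against the strategic agent with known $\gamma$, regret $O(T_\gamma\log T)$ relative to the best threshold is achievable in each of these cases.*

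1. *The solution set is deterministic.*
2. *The function $f$ has a maximizer $\tau^*\in(0,1)$ with $f''(\tau^*)<0$. Here there is also an additive constant depending on $f$.*

Part 1 needs no minimum utility for the agent. It conflicts with the linear lower bound that Hajiaghayi et al. state for $y_{\min}\le e^{-T}$, if that bound is read as covering all single-proposal mechanisms. Their proof supposes that the principal stops accepting the agent's favorite solution once she learns of a better one. Our compensation phase can keep accepting it.

## 5 Conclusion

We characterized which finite classes of eligible sets can be learned with arbitrarily correlated solutions. With a myopic agent and a fixed number of solutions, polynomial learnability is equivalent to polynomial linear width. With an informed, exactly optimizing agent and a fixed discount factor, the regret is bounded in $T$ and governed by the VC dimension.

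The polynomial degree in Theorem 3.5 can grow exponentially with $K$, and we do not know whether this is necessary. The optimal joint dependence on $T_\gamma$ and the class also remains open, as does the case of an agent who optimizes only approximately.

## A Proof of Theorem 3.3 and Corollary 3.4

Both statements follow from one lemma. Inner products and norms in this section are those of $L^2(\mu)$.

**Lemma A.1.** *Let $\mu$ be a distribution on $\mathcal Z\setminus\{z^\star\}$. Suppose that for every random vector $v$ with $\|v\|\le1$, there are $\phi:\mathcal Z\to[-1,1]$ and $h\in\mathcal H$ with*
$$\langle\phi,\bar h\rangle\ge\varepsilon,\qquad \mathbb E\langle\phi,v\rangle^2\le1/m.$$
*Then $R^{\mathrm{my}}_2(T)\ge\varepsilon T/8$ for all $T\le\varepsilon^2m/16$.*

*Proof.* For $\phi:\mathcal Z\to[-1,1]$, define an instance $P_\phi$ as follows. Draw $z\sim\mu$ and give the agent the *ordinary* solution $(z,\frac12,1)$. With probability $\frac12+\frac14\phi(z)$, also give him the *star* solution $(z^\star,1,\frac12)$.

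For an eligible set $E$, let $F$ be the set of attributes whose ordinary solution is excluded. Put $v_E=\mathbf 1_F/\sqrt{\mu(F)}$, with $v_E=0$ if $\mu(F)=0$. If the star is eligible, then
$$V(E)=\tfrac12+\tfrac14\langle\phi,\mathbf 1_F\rangle.\tag{A.1}$$
Otherwise $V(E)\le\frac12$. In both cases,
$$V(E)\le\tfrac12+\tfrac14|\langle\phi,v_E\rangle|.\tag{A.2}$$

Compare the laws of the submission under $P_0$ and $P_\phi$. They coincide if the star is ineligible or $\mu(F)=0$. Otherwise they differ only on the star and on $\perp$. These two outcomes have probability $\mu(F)/2$ each under $P_0$, and probabilities $\mu(F)(1\pm\theta)/2$ under $P_\phi$, where
$$\theta=\frac{\langle\phi,\mathbf 1_F\rangle}{2\mu(F)}\in\big[-\tfrac12,\tfrac12\big].$$
The KL divergence of the first law from the second is therefore
$$-\tfrac12\mu(F)\ln(1-\theta^2)\le\mu(F)\theta^2=\tfrac14\langle\phi,v_E\rangle^2.\tag{A.3}$$

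Fix a mechanism and run it on $P_0$. Let $v=v_{E_t}$ for a uniformly random $t\in[T]$, and take $\phi$ and $h$ from the hypothesis. By (A.3) and the chain rule, the divergence of the history under $P_0$ from the history under $P_\phi$ is at most $T/(4m)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{T/(8m)}$.

The statistic $G=\frac1T\sum_t|\langle\phi,v_{E_t}\rangle|$ lies in $[0,1]$ and satisfies $\mathbb E_0G\le m^{-1/2}$. Hence
$$\mathbb E_\phi G\le m^{-1/2}+\sqrt{T/(8m)}\le2\sqrt{T/m}\le\varepsilon/2.$$
By (A.2), the mechanism's average utility on $P_\phi$ is at most $\frac12+\frac\varepsilon8$. Since $z^\star\in h$, (A.1) gives $\mathrm{OPT}\ge\frac12+\frac\varepsilon4$. ∎

*Proof of Theorem 3.3.* Let $m=w(\varepsilon)-1$. We may assume $m\ge1$. There is a distribution $\mu$ for which no space of dimension at most $m$ approximates every $\bar h$ within $\varepsilon$.

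Every $\bar h$ vanishes at $z^\star$, so $\mu(z^\star)<1$. Conditioning $\mu$ on $z\ne z^\star$ preserves the property above: a good space for the conditional distribution, with its functions set to zero at $z^\star$, would be good for $\mu$. So assume $\mu(z^\star)=0$.

Given $v$, the positive semidefinite operator $\Sigma=\mathbb E[v\otimes v]$ has trace at most 1. Let $L$ be the span of its top $m$ eigenvectors. Some $\bar h$ has $L^1(\mu)$ distance greater than $\varepsilon$ from $L$. By $L^1$–$L^\infty$ duality, there is $\phi$ with
$$|\phi|\le1,\qquad \phi\perp L,\qquad \langle\phi,\bar h\rangle>\varepsilon.$$
The eigenvalues of $\Sigma$ on $L^\perp$ are at most $1/m$, so $\mathbb E\langle\phi,v\rangle^2\le1/m$. Lemma A.1 applies. Finally, $R^{\mathrm{my}}_K\ge R^{\mathrm{my}}_2$ for $K\ge2$. ∎

*Proof of Corollary 3.4.* Here $z^\star$ is the all-ones vector. Let $\mu$ be uniform on $\{z:z_d=0\}$. The parities $\chi_S(z)=\prod_{i\in S}(2z_i-1)$, for $S\subseteq[d-1]$, are orthonormal. By Bessel's inequality, any family of $m$ parities contains one with $\mathbb E\langle\chi_S,v\rangle^2\le1/m$. We apply Lemma A.1 with $\phi=\pm\chi_S$ and the rule $h_S$ indexed by the same set.

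For a majority rule with $|S|=r$, the top Fourier coefficient of majority (O'Donnell, 2014, Section 5.3) gives
$$|\langle\chi_S,\bar h_S\rangle|=2^{-r}\binom{r-1}{(r-1)/2}\ge\frac1{2\sqrt{2r}}\ge\frac1{3\sqrt d}.$$
There are $m=2^{d-2}$ subsets of $[d-1]$ of odd size. This proves part 1.

For a required list with $|S|=r\ge1$, we have $|\langle\chi_S,\bar h_S\rangle|=2^{-r}$. Let $a=\lceil1/c\rceil$ and $r=\lfloor(d-1)/2^{a+6}\rfloor$. Then $m=\binom{d-1}r\ge2^{(a+6)r}$, so $T=2^{ar}$ is at most $4^{-r}m/16$. The regret is at least $2^{-r}T/8\ge T^{1-c}/8$. ∎

## B Proof of Theorem 3.5

Put $k=K-1$, $\rho=\delta_K$, $m_i=w(\delta_i)$ and $B_i=9m_i^2/\delta_i$. Then $\delta_{i+1}=\delta_i/B_i$, and so
$$\delta_i\prod_{j<i}B_j=\delta_1\qquad(1\le i\le K).\tag{B.1}$$

**Step 1: What the principal can observe.** The mechanism announces only subsets of $\mathcal Z$. List a round's solutions in the myopic agent's order of preference, and delete each one whose attribute occurred earlier in the list. Deleted solutions are never submitted. We obtain a random list $(z_1,x_1),\dots,(z_J,x_J)$ with $J\le K$ and distinct attributes. In this appendix, subscripts on $z$ and $x$ denote list positions.

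To *play* a function $q:\mathcal Z\to[0,1]$ is to exclude each attribute $z$ independently with probability $q(z)$. Given the list, its $j$-th entry is then submitted with probability
$$(1-q(z_j))\prod_{l<j}q(z_l).\tag{B.2}$$

When $q\equiv1-1/K$, this probability is at least $1/(eK)$. Let $\mu$ be the law of the attribute submitted in such a round, with $\perp$ recorded as an arbitrary fixed attribute. The principal can draw one independent sample from $\mu$ per round, and
$$\mathbb E\sum_{j\le J}g(z_j)\le eK\,\mathbb E_\mu g\qquad\text{for every }g\ge0.\tag{B.3}$$

For $q\in\mathbb R^{\mathcal Z}$, define
$$\Phi_h(q)=\mathbb E\sum_{j\le J}x_j\,h(z_j)\prod_{l<j}q(z_l).$$
Then $\Phi_h(\bar h)=V(h)$. Suppose the principal plays a function $q$ with values in $[0,\frac12]$ and receives $a$. By (B.2),
$$\xi_h=\frac{X_a\,h(Z_a)}{1-q(Z_a)}\in[0,2]$$
is an unbiased estimate of $\Phi_h(q)$, where $\xi_h=0$ if $a=\perp$. One round gives such an estimate for every $h$.

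**Step 2: Bounded approximations.** For $i\in[k]$, a *level-$i$ dictionary* consists of at most $2m_i+1$ functions $g_s:\mathcal Z\to[0,\frac12]$ and, for each $h\in\mathcal H$, a combination
$$f_h=\sum_sc_{h,s}\,g_s\qquad\text{with}\qquad\sum_sc_{h,s}=1,\quad\sum_s|c_{h,s}|\le B_i.$$
In particular, $|f_h|\le B_i$ and $|f_h-\bar h|\le B_i$ everywhere. Its *error* under a distribution $\nu$ is $\max_h\mathbb E_\nu|f_h-\bar h|$.

**Lemma B.1.** *For every $\nu$, some level-$i$ dictionary has error at most $2\delta_i$ under $\nu$.*

*Proof.* Drop the index $i$. Take the space given by Definition 3.1, restrict it to the support of $\nu$, and give it the $L^1(\nu)$ norm. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors $\beta_s$ such that $|a_s|\le\|f\|$ whenever $f=\sum_sa_s\beta_s$. Take such a basis and extend it by zero to $\mathcal Z$.

Let $G=\{z:\sum_s|\beta_s(z)|\le m/\delta\}$. By Markov's inequality, $\nu(G)\ge1-\delta$. The dictionary consists of the zero function and the functions
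$$g_s^\pm=\frac{\delta}{2m}\,\mathbf 1_G\max\{\pm\beta_s,0\}.$$
Let $f=\sum_sa_s\beta_s$ be within $\delta$ of $\bar h$. Then $|a_s|\le\|f\|\le2$. The function
$$f_h:=f\,\mathbf 1_G=\sum_s\frac{2ma_s}{\delta}\,(g_s^+-g_s^-)$$
is within $2\delta$ of $\bar h$. Its coefficients sum to zero, and their absolute values sum to at most $8m^2/\delta$. Giving the zero function coefficient 1 completes the proof. ∎

**Lemma B.2.** *Using $O(\ell^2\rho^{-5})$ samples from $\mu$, one can find a level-$i$ dictionary whose error under $\mu$ is at most $5\delta_i$ with probability at least $1-\rho$.*

*Proof.* Let $\alpha=\delta_i/B_i\ge\rho$ and $R=\lfloor\ln|\mathcal Z|/(2\alpha^2)\rfloor+1$. Start with $\nu$ uniform, and repeat the following at most $R$ times.

1. Take the dictionary of Lemma B.1 for $\nu$. Put $r_h=|f_h-\bar h|/B_i\in[0,1]$, so that $\mathbb E_\nu r_h\le2\alpha$.
2. Estimate every $\mathbb E_\mu r_h$ from one fresh batch of $\lceil\ln(2|\mathcal H|R/\rho)/(2\alpha^2)\rceil$ samples.
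3. If all estimates are at most $4\alpha$, stop. Otherwise choose $h$ with a larger estimate and replace $\nu$ by $\nu'\propto\nu\exp(4\alpha r_h)$.

Return the last dictionary. By Hoeffding's inequality, all estimates are accurate within $\alpha$ with probability at least $1-\rho$. Assume this event. On stopping, the error is at most $5\alpha B_i=5\delta_i$.

At an update, $\mathbb E_\mu r_h-\mathbb E_\nu r_h\ge\alpha$. Hoeffding's lemma gives $\ln\mathbb E_\nu e^{4\alpha r_h}\le4\alpha\,\mathbb E_\nu r_h+2\alpha^2$. Therefore
$$\mathrm{KL}(\mu\|\nu')-\mathrm{KL}(\mu\|\nu)=-4\alpha\,\mathbb E_\mu r_h+\ln\mathbb E_\nu e^{4\alpha r_h}\le-2\alpha^2.$$
The divergence is nonnegative and starts at no more than $\ln|\mathcal Z|$. So $R$ updates are impossible, and the procedure stops. The number of samples is
$$O\big(\ell\rho^{-4}(\ell+\ln(1/\rho))\big)=O(\ell^2\rho^{-5}).\qquad∎$$

The mechanism applies Lemma B.2 at each level $i\in[k]$. Write $f_{i,h}$ for the resulting approximations, and assume for now that all $k$ runs succeed.

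**Step 3: The polar form.** Define
$$\Psi_h(q_1,\dots,q_k)=\frac1{k!}\sum_{\pi}\mathbb E\sum_{j\le J}x_j\,h(z_j)\prod_{l<j}q_{\pi(l)}(z_l),$$
where $\pi$ ranges over permutations of $[k]$. This function is symmetric and affine in each argument, and $\Psi_h(q,\dots,q)=\Phi_h(q)$.

Start from $\Psi_h(\bar h,\dots,\bar h)=V(h)$, and replace the arguments by $f_{1,h},f_{2,h},\dots$ in this order. At the $i$-th replacement, each earlier argument $i'$ is bounded by $B_{i'}$, and each later one by 1. Each product contains the $i$-th argument at most once, so it changes by at most
$$\Big(\prod_{i'<i}B_{i'}\Big)\sum_{l\le J}|f_{i,h}-\bar h|(z_l).$$
There are at most $K$ values of $j$. By (B.3) and (B.1), the replacement changes $\Psi_h$ by at most
$$K\Big(\prod_{i'<i}B_{i'}\Big)\cdot eK\cdot5\delta_i\le14K^2\delta_1.$$
Summing over $i$ gives
$$\big|\Psi_h(f_{1,h},\dots,f_{k,h})-V(h)\big|\le14K^3\delta_1=\varepsilon/8.\tag{B.4}$$

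**Step 4: Interpolation.** For nonempty $S\subseteq[k]$, let $q_S$ be the average of the $q_i$ with $i\in S$. Then
$$\Psi_h(q_1,\dots,q_k)=\frac1{k!}\sum_{\emptyset\ne S\subseteq[k]}(-1)^{k-|S|}\,|S|^k\,\Phi_h(q_S).\tag{B.5}$$
Indeed, since $\Psi_h$ is affine in each argument, $|S|^k\Phi_h(q_S)$ is the sum of $\Psi_h(q_{i_1},\dots,q_{i_k})$ over all tuples in $S^k$. Inclusion–exclusion leaves only the $k!$ tuples that use every index. The absolute values of the coefficients in (B.5) sum to at most $2^kk^k/k!\le(2e)^k$.

Let $Q$ consist of all averages of a nonempty selection of at most one function from each dictionary. This set does not depend on $h$, and its members take values in $[0,\frac12]$. Put $B=\prod_{i\le k}B_i=\delta_1/\rho$. Then
$$|Q|\le\prod_i(2m_i+2)\le B\le1/\rho.$$
Expand each $f_{i,h}$ as an affine combination and apply (B.5). This gives coefficients $a_{h,q}$, known to the principal, with
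$$\Psi_h(f_{1,h},\dots,f_{k,h})=\sum_{q\in Q}a_{h,q}\Phi_h(q),\qquad\sum_{q\in Q}|a_{h,q}|\le(2e)^kB\le B^2.$$

The mechanism plays each $q\in Q$ for $\lceil2\rho^{-4}\ln(2|\mathcal H||Q|/\rho)\rceil$ rounds. Let $\hat\Phi_h(q)$ be the average of $\xi_h$ over these rounds. By Hoeffding's inequality, with probability at least $1-\rho$ all these averages are accurate within $\rho^2$. In that event, (B.4) shows that $\hat V(h)=\sum_qa_{h,q}\hat\Phi_h(q)$ satisfies
$$|\hat V(h)-V(h)|\le\varepsilon/8+B^2\rho^2=\varepsilon/8+\delta_1^2\le\varepsilon/4\qquad\text{for all }h.$$

In the remaining rounds, the mechanism announces a maximizer of $\hat V$. This rule is within $\varepsilon/2$ of optimal, except with probability at most $K\rho\le\varepsilon/2$. Since $k\le1/\rho$, Steps 2 and 4 together take $O(\ell^2\rho^{-6})$ rounds, and each costs at most 1. The bound follows, also when the horizon ends during exploration. ∎

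## C Proof of Theorem 3.2

Statement 2 clearly implies statement 1.

Assume statement 1, with constants $C$ and $c$. For $T=\lceil(16Cd^C/\varepsilon)^{1/c}\rceil$, we have $R_2^{\mathrm{my}}(T)\le\varepsilon T/16$. Theorem 3.3 then forces $w_d(\varepsilon)<1+16T/\varepsilon^2$. This is statement 3.

Assume statement 3 and fix $K$. By induction on $i\le K$, each $1/\delta_i$ is bounded by a polynomial in $d$ and $1/\varepsilon$. Theorem 3.5 gives a constant $C$, depending on $K$, such that
$$R_K^{\mathrm{my}}(T)\le\varepsilon T+(2d/\varepsilon)^C\qquad\text{for all }\varepsilon\in(0,1].$$
Taking $\varepsilon=T^{-1/(C+1)}$ yields statement 2. ∎

## D Proof of Theorems 4.1 and 4.2 and Corollary 4.4

For $s\ge0$, let $U_s(h)$ be the expected maximum of $y+sx$ over the outcomes available to the agent under rule $h$, including $(0,0)$. Put
$$\lambda=\gamma\eta u>0,\qquad \Delta(h)=U_\lambda(h)-U_0(h).$$

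**Lemma D.1.** *For every rule $h$, we have $\Delta(h)\ge\lambda V(h)$. If an agent facing $h$ maximizes $y+\lambda x$, with any tie-breaking, then $\mathbb E[x]\ge\Delta(h)/\lambda$.*

*Proof.* The myopic choice has $\mathbb E[y+\lambda x]=U_0(h)+\lambda V(h)$, which is at most $U_\lambda(h)$. For any maximizer of $y+\lambda x$,
$$U_\lambda(h)=\mathbb E[y]+\lambda\mathbb E[x]\le U_0(h)+\lambda\mathbb E[x].\qquad∎$$

*Proof of Theorem 4.1.* We show that the regret is at most $b+D+2$, so we may assume $T>b+D+2$. Since $\gamma^D\le e^{-(1-\gamma)D}\le1/N$,
$$p\le\frac{\gamma^D}{1-\gamma^D}\le\frac1{N-1}.$$
Thus the compensation phase is well defined.

Consider any policy. After a regular round $t<T$, the next round is a bonus round with announcement $\mathcal Z$ with probability $\eta x_t$. The agent's expected utility in such a round is at most $u$, with equality if he submits his favorite solution. Charge this utility to round $t$. A regular round $t<T$ then contributes at most $\gamma^{t-1}(y_t+\lambda x_t)$ in expectation.

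Let
$$\omega=(1-\eta)\sum_{t=b+D+1}^{T}\gamma^{t-1},\qquad\omega'=(1-\eta)\sum_{t=b+D+1}^{T-1}\gamma^{t-1}>0.$$
By the choice of $p$, the compensation phase gives each unnamed rule discounted weight exactly $\omega$. The solution sets and coin tosses after round $b$ are independent of $\hat h$. Hence the agent's expected discounted utility is at most $\mathbb E\,G(\hat h)$, where
$$G(h)=\omega\sum_{g\ne h}U_0(g)+\omega U_0(h)+\omega'\Delta(h)=\omega\sum_{g\in\mathcal H}U_0(g)+\omega'\Delta(h).$$

The agent can attain $\max_hG(h)$. He can name any rule, because his solution set is never empty, and he can then maximize the contribution of each round separately. Consequently, every optimal policy almost surely has two properties:

- it names a maximizer of $\Delta$;
- it maximizes $y_t+\lambda x_t$ in every regular round $t<T$.

By Lemma D.1, given $\hat h$, the principal's expected utility in each such round is at least
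$$\Delta(\hat h)/\lambda=\max_h\Delta(h)/\lambda\ge\mathrm{OPT}.$$
The other rounds are the first $b+D$ rounds, the last round, and the bonus rounds, whose expected number is at most $\eta T=1$. Each costs at most 1. ∎

*Proof of Theorem 4.2.* Replace the compensation phase by the following steps.

1. In round $b+1$, announce a uniformly random $g\in\mathcal H$.
2. In round $b+2$, announce $\mathcal Z$ with probability $\eta\,x_{b+1}\mathbf 1\{g=\hat h\}$, and $\emptyset$ otherwise.
3. Announce $\emptyset$ for $D'=\lceil T_{\bar\gamma}\ln(2NT_{\bar\gamma}T^2)\rceil$ rounds.

We may assume that the work phase is reached. The same accounting now applies with
$$G(h)=\frac{\gamma^b}{N}\Big(\sum_gU_0(g)+\Delta(h)\Big)+r(h),$$
where $r(h)$ is the agent's optimal value from the work phase. Since $U_\lambda\le u+\lambda\le2u$, we have $0\le r(h)\le2u\gamma^{b+2+D'}T_\gamma$.

An optimal policy names a maximizer of $G$. Using $\lambda=\gamma u/T$ and $\gamma\le\bar\gamma$, we obtain
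$$\frac{\Delta(\hat h)}\lambda\ge\max_h\frac{\Delta(h)}\lambda-2NT\gamma^{D'+1}T_\gamma\ge\mathrm{OPT}-\frac1T.$$
As before, the policy maximizes $y_t+\lambda x_t$ in every regular round $t<T$. By Lemma D.1, these rounds cost at most 1 in total. The regret is at most $b+D'+5$. ∎

*Proof of Corollary 4.4.* Use the attribute $Z_a=\lfloor TX_a\rfloor$ and the $T+1$ rules $\{z\ge j\}$, for $0\le j\le T$. Theorem 4.1 gives regret $O(T_\gamma\log T)$ against the best of them.

In the deterministic case, one of these rules earns at least $\max_aX_a-1/T$. In the second case, $f(\tau^*)-f(\tau)=O((\tau-\tau^*)^2)$, so the nearest grid point loses $O(1/T^2)$ per round. ∎

## E Proof of Theorem 4.3

Let $d=\mathrm{VC}(\mathcal H)$, and label a shattered set of attributes by $1,\dots,d$. It does not contain $z^\star$.

For $\sigma\in\{0,1\}^d$, define an instance as follows. In round $t$, draw $i_t\in[d]$ uniformly and give the agent the ordinary solution $(i_t,\frac12,1)$. Put $s_t=\sigma_{i_t}$, and add the star solution $(z^\star,1,\frac12)$ if $s_t=1$.

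Among $1,\dots,d$, some rule excludes exactly those $i$ with $\sigma_i=1$. That rule always obtains the principal's best available solution. Call a round a *mistake* if she does not obtain it. The regret is at least half the expected number of mistakes.

Fix a mechanism and an optimal policy for each $\sigma$, and draw $\sigma$ uniformly. Let
$$W=\lceil T_\gamma\ln9\rceil,\qquad n=\min\Big\{T,\Big\lfloor\frac{d}{256\,W4^W}\Big\rfloor\Big\}.$$
Consider a window of $W$ consecutive rounds among the first $n$, and let $\kappa$ be the probability that it contains a mistake. We show that $\kappa\ge2^{-W}/32$.

**The bits $s_t$ are nearly unpredictable.** For $t\le n$, let $\mathcal F_t$ record the announcements, indices, bits and submissions before round $t$, together with the announcement in round $t$. Each announcement and each index is independent of $\sigma$ given the earlier record. Given the index, the pair consisting of the bit and the submission takes at most five values. So the mutual information between $\sigma$ and $\mathcal F_t$ is at most $n\ln5\le2n$. Writing $H$ for entropy,
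$$H(s_t\mid\mathcal F_t,i_t)=\frac1d\sum_{i=1}^dH(\sigma_i\mid\mathcal F_t)\ge\frac{H(\sigma\mid\mathcal F_t)}d\ge\ln2-\frac{2n}d.$$

Let $P$ be the joint law of the public history before the window, followed by the announcement, index, bit and submission of each round in the window. Let $Q$ have the same successive conditional laws, except that each bit is a fresh fair coin. After a record of $P$-probability zero, let announcements follow the mechanism, let indices be uniform, and let submissions be $\perp$.

Conditioning on less information can only increase entropy. The chain rule therefore gives $\mathrm{KL}(P\|Q)\le2Wn/d$. By Pinsker's inequality,
$$Q(\text{a mistake in the window})\le\kappa+\sqrt{Wn/d}\le\kappa+2^{-W}/16.\tag{E.1}$$

**A deviation.** The agent plays as before until the window begins. Inside it, he draws each submission from its conditional law under $Q$, with all bits in the window replaced by 0. This is feasible, since he then never submits the star. Afterwards he submits nothing.

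Averaged over $\sigma$, the resulting announcements, indices and submissions have their law under $Q$ conditioned on all $W$ bits being 0. That event has $Q$-probability $2^{-W}$. By (E.1), his ordinary solution is accepted throughout the window with probability at least $\frac{15}{16}-2^W\kappa$.

Measure discounted utility from the start of the window, and let $S=(1-\gamma^W)T_\gamma$. The deviation earns at least $S(\frac{15}{16}-2^W\kappa)$.

Under the original policies,
$$y_t\le1-\tfrac12s_t+\tfrac12\mathbf 1\{t\text{ is a mistake}\},$$
so the window yields at most $S(\frac34+\frac\kappa2)$. Later rounds yield at most $\gamma^WT_\gamma\le S/8$, since $\gamma^W\le1/9$. Optimality for every $\sigma$ implies
$$\tfrac{15}{16}-2^W\kappa\le\tfrac78+\tfrac\kappa2,$$
and hence $\kappa\ge2^{-W}/32$.

Summing over $\lfloor n/W\rfloor$ disjoint windows, the regret averaged over $\sigma$ is at least
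$$\Big\lfloor\frac nW\Big\rfloor\frac{2^{-W}}{64}\ge c_\gamma\min\{T,d\}-1,\qquad c_\gamma=\frac1{2^{14}\,W^2\,8^W}.$$
Some $\sigma$ attains at least this average. ∎
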